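# Rounding the Weights: A Short Proof and a Correction of the UniOD Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

UniOD (Fu & Fan, 2026) is an outlier detector that is trained once on many datasets. It consists of graph isomorphism networks (GINs), graph transformers (GTs) and a classifier. Its main theorem bounds the generalization gap by analyzing these components separately, with imported covering bounds. We give one short argument for the whole model: round the trainable matrices in the order in which they are used, then telescope over the precision.

For a fixed model, the published inequality follows from Hoeffding's inequality alone. Our argument proves it, with the published constants, uniformly over the GIN weights, which are the only weights the original proof varies. For this we need activations that vanish at zero and at most 137 bandwidths; UniOD uses five. With corrected constants, the same argument covers the fully trained model. The unrestricted uniform statement cannot be proved: we give two counterexamples.

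## 1 Introduction

An outlier detector is usually fitted to one dataset. UniOD is fitted to $M$ labeled datasets and then applied unchanged to new ones. Theorem 4.1 of Fu & Fan (2026) supports this practice by bounding the expected loss on a new dataset in terms of the training loss. Its proof has three drawbacks.

- **Separate, imported machinery.** It combines a matrix covering lemma, a covering theorem for GINs, several Lipschitz lemmas and an entropy integral. The covering results, which hold the main difficulty, are quoted.
- **Weights that never vary.** The GTs and the classifier enter as fixed Lipschitz maps, so the cost of training them is not counted.
- **Gaps in the constants.** The GIN estimate needs activations that vanish at zero. A product cover of $K$ branches needs radius $\epsilon/\sqrt K$ in each branch, which gives a factor $K$ in place of $\sqrt K$. The last step of the attention estimate drops one factor of the input norm.

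In this work we treat all components by one induction. Our contributions are these.

- We prove a bound for any choice of trainable matrices (Theorem 4.1). The proof consists of two short lemmas and a telescoping sum, and quotes no result about networks or covering numbers.
- We recover the published inequality for every fixed model, and for trained models under explicit conditions (Corollary 4.2).
- We show that, for trained models, it fails without further conditions (Theorem 4.3). These examples play no part in the proof of the bound.

## 2 Related Work

**Norm-Based Bounds for Networks.** Our proof streamlines the method of Bartlett et al. (2017). They apply Maurey's sampling argument (Pisier, 1981; Zhang, 2002) layer by layer and finish with chaining (Dudley, 1967). None of these ideas is ours. Wang & Fan (2024) extended the method to GINs by stacking all graphs into one, as we do. Shamir (2026) obtained width-free bounds under Frobenius and spectral constraints, with a slower rate in the sample size.

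**Computation Graphs and Transformers.** Wei & Ma (2019) and Hsu et al. (2021) cover general computation graphs. The latter work, itself a simplification of Bartlett et al., is closest to ours. It uses Lipschitz gates, projection layers and a different accuracy for each layer. We use one precision for all matrices and keep every rounded model inside the class. This handles attention, which is only locally Lipschitz, and lets us round a model repeatedly instead of evaluating an entropy integral. Covering bounds specific to transformers appear in Edelman et al. (2022) and Trauger & Tewari (2024).

**Limits of Norm Control.** Our first counterexample uses the duplication of hidden units from Neyshabur et al. (2015). Lee & Raginsky (2019) noted that sigmoid units bring the width into norm-based bounds. Our second counterexample rests on the fact that spectral norms alone do not control the capacity of ReLU networks (Vardi et al., 2022).

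## 3 Methodology

### 3.1 Problem Statement

**Data.** Let $\mathcal D_1,\dots,\mathcal D_M$ be i.i.d. labeled datasets of $n$ points each. For $k\le K$, let $A_{ik}$ be the kernel matrix of $\mathcal D_i$ with entries $\exp(-\|x-x'\|^2/2\sigma^2)$. The bandwidth $\sigma$ is a prescribed multiple, depending on $k$, of the mean pairwise distance. The top $d<n$ eigenpairs of $A_{ik}$ give the features $X_{ik}=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_d}u_d]$. Put
$$b_A=\max_{i,k}\|A_{ik}\|_2,\qquad c_X=\max_k\Big(\sum_i\|X_{ik}\|_F^2\Big)^{1/2}.$$

**Model.** We use the model of Fu & Fan's analysis, which has no biases, residual connections, normalization or learned self-loop weights. An MLP has $L'$ matrices acting on the right, with entrywise 1-Lipschitz activations between them. The $k$-th GIN and the $k$-th GT start from $X_{ik}$ and apply $L$ layers of the respective forms
$$Z\mapsto \mathrm{MLP}(A_{ik}Z),\qquad Z\mapsto\mathrm{MLP}\big([\mathrm{Att}_1(Z),\dots,\mathrm{Att}_H(Z)]\big),$$
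where
$$\mathrm{Att}(Z)=\mathrm{softmax}\big(ZW_Q(ZW_K)^\top/\sqrt{\bar d}\,\big)ZW_V .$$
Every layer and every head has its own matrices. A last MLP, the classifier, maps the $2K$ concatenated outputs to two logits per point, and their softmax is the prediction $\hat y$. The largest width, concatenations included, is $\bar d$.

**Loss.** The loss $\ell(y,\hat y)$ lies in $[0,\beta]$ and is $\mu$-Lipschitz in $\hat y$. Let $v_i(f)$ be the mean loss of a model $f$ on $\mathcal D_i$. The empirical risk is $\hat{\mathcal L}(f)=\frac1M\sum_iv_i(f)$. The true risk $\mathcal L(f)$ is the expected mean loss on a fresh dataset.

**The published inequality.** All weight matrices lie in
$$\mathcal B=\{W:\|W\|_2\le b_W,\ \|W\|_{2,1}\le b_W'\},$$
where $\|W\|_{2,1}$ is the sum of the Euclidean norms of the columns. Fu & Fan assert that, with probability at least $1-\delta$,
$$\mathcal L(f)\le\hat{\mathcal L}(f)+\frac{8\beta\sqrt n+24\sqrt K\mu b_W^{L'}(C_{\rm GIN}+C_{\rm GT})\ln M}{M\sqrt n}+3\beta\sqrt{\frac{\ln(2/\delta)}{2M}},\tag{1}$$
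where
$$C_{\rm GIN}=b_A^Lc_Xb_W^{LL'}(LL')^{3/2}\frac{b_W'}{b_W}\sqrt{\ln(2\bar d^2)},\qquad C_{\rm GT}=d\,c_XH^{L/2}b_W^{L(1+L')}\sqrt{\ln(2d^2)}\prod_{l=0}^{L-1}s^{(l)},$$
and $s^{(l)}=b_W^2b_Z^{(l)}\bar d^{-1/2}+\sqrt n$. For $\eta$-Lipschitz heads they give a second form of $C_{\rm GT}$, with $\eta$ in place of each $b_Ws^{(l)}$.

Here $b_Z^{(l)}$ bounds the spectral norm of the input to layer $l+1$ of a GT, on every $\mathcal D_i$ and for all allowed weights. Their proof takes $b_Z^{(0)}=c_X$ and $b_Z^{(l+1)}=\sqrt H b_W^{1+L'}s^{(l)}b_Z^{(l)}$. Our theorems hold for this choice and for any smaller valid one.

**The quantifier on $f$.** The published statement does not quantify over $f$. Read literally, it concerns a model fixed before sampling. To apply to a trained model, it must hold for a whole class at once.

We treat both readings together. Fix $b_W$ and $b_W'$ in advance, as the original proof does. Let $\mathcal F$ be the class in which $P$ designated matrices are *trainable* and range over $\mathcal B$, while the others are frozen in $\mathcal B$ before sampling. Let $D$ be the largest number of trainable matrices on a path from input to output.

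| Trainable matrices | $P$ | $D$ |
|---|---|---|
| none | $0$ | $0$ |
| those of the GINs | $KLL'$ | $LL'$ |
| all | $KL(2L'+3H)+L'$ | $LL'+L+L'$ |

### 3.2 Proposed Method

The method has one operation, which rounds a matrix relative to its input.

**Lemma 3.1.** *For every matrix $Z$ and integer $m\ge1$, there is a map $W\mapsto\tilde W$ from $\mathcal B$ to $\mathcal B$ that takes at most $(2\bar d^2)^{m-1}$ values and satisfies*
$$\|Z(W-\tilde W)\|_F\le b_W'\|Z\|_F/\sqrt m .$$

The proof is in Appendix B.1. To round a model $f\in\mathcal F$, run it on all $M$ datasets with their rows stacked. On reaching a trainable matrix, round it relative to its current input and continue with the rounded matrix. Call the resulting model $\pi_mf$.

Each rounding adds $(b_W'/b_W)/\sqrt m$ to the error, measured relative to a running bound on the norm. No other operation increases this relative error. Since $\pi_mf$ lies in $\mathcal F$, it can be rounded again more coarsely. At $m=1$ only one model remains.

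## 4 Theoretical Analysis

### 4.1 Generalization Ability Analysis

Let $t^{(l)}=b_W^2(b_Z^{(l)})^2\bar d^{-1/2}+\sqrt n$, which is $s^{(l)}$ with the dropped factor restored. Define
$$S_{\rm GIN}=c_Xb_A^Lb_W^{LL'},\qquad S_{\rm GT}=c_XH^{L/2}b_W^{L(1+L')}\prod_{l=0}^{L-1}t^{(l)}.$$
Put $S=S_{\rm GIN}$ if only GIN matrices are trainable, and $S=(S_{\rm GIN}^2+S_{\rm GT}^2)^{1/2}$ otherwise.

**Theorem 4.1.** *Suppose that the activations vanish at zero, or that $P=0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathcal L(f)\le\hat{\mathcal L}(f)+\frac{2.05\sqrt K\mu b_W^{L'}\,C\ln M}{M\sqrt n}+3\beta\sqrt{\frac{\ln(2/\delta)}{2M}},\qquad C=SD\,\frac{b_W'}{b_W}\sqrt{P\ln(2\bar d^2)} .\tag{2}$$

The proof is in Appendix A. Appendix B.3 gives the variants for $\eta$-Lipschitz heads and for activations that do not vanish at zero.

**Corollary 4.2.** *In each of the following cases, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies (1), with either form of $C_{\rm GT}$.*

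*(a) The model is fixed.*

*(b) The activations vanish at zero, only GIN matrices are trainable, and $K\le137$.*

*(c) The activations vanish at zero, all matrices are trainable, $S_{\rm GT}\le S_{\rm GIN}$, and $D^2P\le68(LL')^3$.*

*Proof.* In (a), $C=0$. In (b), $C\le\sqrt K\,C_{\rm GIN}$. In (c), $C\le\sqrt{2\cdot68}\,C_{\rm GIN}$. Now use $2.05\sqrt{137}<24$. ∎

We note three consequences.

- In all three cases, the terms $8\beta\sqrt n$ and $C_{\rm GT}$ can be deleted from (1).
- Case (b) holds for every $K$ if $24\sqrt K$ is replaced by $2.05K$.
- Inequality (2) covers the fully trained model at every size. The last condition in (c) allows, for example, $K=5$, $L=6$, $L'=3$ and $H\le4$.

### 4.2 Necessity of the Corrections

**Theorem 4.3.** *Fix $\delta\in(0,1)$ and either of the following settings.*

*(a) The activation is the logistic sigmoid, $K=H=1$, and one GIN matrix is trainable.*

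*(b) The activation is ReLU, $K=L=1$, and one classifier matrix is trainable.*

*Then there are a distribution of datasets, a sample size $M$, a loss with $\mu=\beta=1$ and a class $\mathcal F$ with the following property. For every sample, some $f\in\mathcal F$ has $\mathcal L(f)-\hat{\mathcal L}(f)>0.15$, while the last two terms of (1) sum to less than $0.01$ for either form of $C_{\rm GT}$.*

The proof is in Appendix C. Both examples meet the published hypotheses and use UniOD's own preprocessing.

- By (a), the condition on the activations cannot be dropped from Corollary 4.2(b).
- By (b), that condition does not rescue (1) once the classifier is trained.
- The examples use very wide layers or very many heads. They refute the general inequality and say nothing against UniOD's experimental results.

## 5 Conclusion

One rounding procedure replaces the separate analyses of the GINs, the GTs and the classifier, and also accounts for training all of them. The published inequality is true for fixed models and false, in general, for trained ones. For those, Theorem 4.1 is a valid replacement. One case remains unsettled: we neither prove nor refute Corollary 4.2(b) for $K>137$.

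## A Proof for Theorem 4.1

If $P=0$, the $v_i(f)$ are i.i.d. in $[0,\beta]$. Hoeffding's (1963) inequality gives $\mathcal L(f)\le\hat{\mathcal L}(f)+\beta\sqrt{\ln(1/\delta)/(2M)}$ with probability at least $1-\delta$, which implies (2). If $M\le3$, the last term of (2) exceeds $\beta$. So assume $P\ge1$ and $M\ge4$.

Let $\xi$ be uniform on $\{\pm1\}^M$. We use two textbook facts (Mohri et al., 2018, Theorems 3.3 and 3.7). First, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathcal L(f)\le\hat{\mathcal L}(f)+\frac2M\,\mathbb E_\xi\sup_{g\in\mathcal F}\langle\xi,v(g)\rangle+3\beta\sqrt{\frac{\ln(2/\delta)}{2M}} .\tag{3}$$
Second, Massart's lemma states that $\mathbb E_\xi\max_u\langle\xi,u\rangle\le r\sqrt{2\ln N}$ for any $N$ vectors $u$ of Euclidean norm at most $r$.

Fix the sample and put
$$h=P\ln(2\bar d^2),\qquad R=\frac{\mu\sqrt Kb_W^{L'}SD}{2\sqrt n}\cdot\frac{b_W'}{b_W}.$$
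Since $\bar d\ge2$, we have $h>2$. The following lemma is proved in Appendix B.2.

**Lemma A.1.** *The map $\pi_m:\mathcal F\to\mathcal F$ takes at most $e^{h(m-1)}$ values, and $\|v(f)-v(\pi_mf)\|\le R/\sqrt m$ for all $f\in\mathcal F$.*

Let $J=\lfloor\log_4M\rfloor$. Starting from $f_J=f$, define $f_j=\pi_{4^j}f_{j+1}$ for $j=J-1,\dots,0$. Then
$$v(f)=v(f_0)+\sum_{j=1}^J\Delta_j,\qquad \Delta_j=v(f_j)-v(f_{j-1}),\qquad\|\Delta_j\|\le2^{1-j}R .$$
We bound the contribution of each term to $\mathbb E_\xi\sup_f\langle\xi,v(f)\rangle$.

- The model $f_0$ is the same for every $f$, so $v(f_0)$ contributes zero.
- For $j<J$, the vector $\Delta_j$ is determined by $f_j$, which takes at most $e^{h4^j}$ values. By Massart's lemma it contributes at most $2^{1-j}R\sqrt{2h4^j}=2R\sqrt{2h}$.
- By Cauchy–Schwarz, $\Delta_J$ contributes at most $\sqrt M\,2^{1-J}R\le4R\le2R\sqrt{2h}$.

The total is at most $2R\sqrt{2h}\log_4M\le2.05R\sqrt h\ln M$. Substituting this into (3) gives (2). ∎

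## B Lemmas and Proofs

### B.1 Proof for Lemma 3.1

We may assume $Z\ne0$. Let $z_p$ be the columns of $Z$ and put $r=b_W'\|Z\|_F$. Then $ZW=\sum_{p,q}W_{pq}z_pe_q^\top$. Cauchy–Schwarz in $p$ gives
$$\sum_{p,q}|W_{pq}|\,\|z_p\|\le\|Z\|_F\|W\|_{2,1}\le r .$$
So $ZW$ is the mean of a random matrix $U$ supported on the matrices $\pm r\,z_pe_q^\top/\|z_p\|$ with $z_p\neq0$. There are at most $2\bar d^2$ of these, and each has norm $r$. For independent copies $U_i$ of $U$, the matrix $Y=\frac1m(U_1+\dots+U_{m-1})$ satisfies
$$\mathbb E\|Y-ZW\|_F^2=\frac{\|ZW\|_F^2+(m-1)\,\mathbb E\|U-ZW\|_F^2}{m^2}\le\frac{r^2}m .$$
Choose an outcome $Y$ within $r/\sqrt m$ of $ZW$. It belongs to a list of at most $(2\bar d^2)^{m-1}$ matrices that does not depend on $W$.

For each $Y$ in this list, fix $\tilde W\in\mathcal B$ such that $Z\tilde W$ is the projection of $Y$ onto the compact convex set $Z\mathcal B$. Projection does not increase the distance to $ZW\in Z\mathcal B$. ∎

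### B.2 Proof for Lemma A.1

The input to each trainable matrix is determined by the earlier rounded matrices. Hence $\pi_m$ has at most $(2\bar d^2)^{P(m-1)}=e^{h(m-1)}$ outcomes.

Put $\epsilon=(b_W'/b_W)/\sqrt m$. Consider an intermediate result, with stacked value $Z$ under $f$ and $\tilde Z$ under $\pi_mf$. Say that it has *scale* $a$ and *count* $j$ if
$$\|\tilde Z\|_F\le a,\qquad\|Z-\tilde Z\|_F\le j\epsilon a .$$
The inputs have scale $c_X$ and count $0$. The operations of the model act as follows.

| Operation | New scale | New count |
|---|---|---|
| fixed $\lambda$-Lipschitz map vanishing at zero | $\lambda a$ | $j$ |
| concatenation | $(\sum_i a_i^2)^{1/2}$ | $\max_i j_i$ |
| trainable matrix | $b_Wa$ | $j+1$ |
| attention in layer $l+1$, from queries, keys and values of scale $a$ | $t^{(l)}a$ | $\max_i j_i$ |

The first two rows are immediate. The first covers activations ($\lambda=1$), frozen matrices ($\lambda=b_W$) and graph aggregation ($\lambda=b_A$). The third row holds because $\|\tilde W\|_2\le b_W$ and
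$$\|ZW-\tilde Z\tilde W\|_F\le\|(Z-\tilde Z)W\|_F+\|\tilde Z(W-\tilde W)\|_F\le(j+1)\epsilon\,b_Wa .$$

For the fourth row, consider one dataset, with queries, keys and values $Z_Q,Z_K,Z_V$ and attention matrix $T$. Both models lie in $\mathcal F$, so their queries, keys and values have spectral norm at most $z=b_Wb_Z^{(l)}$. The rows of $\tilde T$ are probability vectors, so $\|\tilde T\|_2\le\sqrt n\le t^{(l)}$. This gives the norm bound.

Softmax is $\frac12$-Lipschitz, because its Jacobian $\mathrm{diag}(p)-pp^\top$ is symmetric with absolute row sums $2p_i(1-p_i)\le\frac12$. Therefore
$$\begin{aligned}\|TZ_V-\tilde T\tilde Z_V\|_F&\le z\|T-\tilde T\|_F+\sqrt n\,\|Z_V-\tilde Z_V\|_F\\&\le\frac{z^2}{2\sqrt{\bar d}}\Big(\|Z_Q-\tilde Z_Q\|_F+\|Z_K-\tilde Z_K\|_F\Big)+\sqrt n\,\|Z_V-\tilde Z_V\|_F .\end{aligned}\tag{4}$$
By the triangle inequality in $\mathbb R^M$, the same bound holds for the stacked matrices. Its three coefficients sum to $t^{(l)}$, which proves the fourth row.

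By the table, each GIN output has scale $S_{\rm GIN}$, each GT output has scale $S_{\rm GT}$, and the logits have count $D$. The stacked logits of the two models thus differ by at most $D\epsilon\sqrt Kb_W^{L'}S$. If only GIN matrices are trainable, the GT outputs agree and the classifier is a fixed $b_W^{L'}$-Lipschitz map, so $S=S_{\rm GIN}$ suffices.

Finally, by the softmax bound and Cauchy–Schwarz, $v_i$ is $\mu/(2\sqrt n)$-Lipschitz in the logits of $\mathcal D_i$. Hence $\|v(f)-v(\pi_mf)\|\le R/\sqrt m$. ∎

### B.3 Two Variants

**Lipschitz heads.** Restrict $\mathcal F$ to models whose heads are $\eta$-Lipschitz on a fixed set containing zero and all their possible inputs. A frozen head falls under the first row of the table, so $\eta$ replaces $b_Wt^{(l)}$ in $S_{\rm GT}$.

For a trainable head with input $\tilde Z$ of scale $a$, group the allowed heads by the roundings of their trainable matrices. Round each head to one chosen member of its group. This does not increase the number of outcomes. By (4), two heads in one group differ at $\tilde Z$ by at most $2b_Wt^{(l)}\epsilon a$. So the same replacement is valid if the head adds $2b_Wt^{(l)}/\eta$, instead of $1$, to the path lengths that define $D$.

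**Other activations.** If an activation $\phi$ has $\phi(0)\ne0$, it keeps the count and changes the scale from $a$ to $a+|\phi(0)|\sqrt{Mn\bar d}$. Take bounds $b_Z^{(l)}$ that are valid for this activation. Then (2) holds with the resulting scale of the logits in place of $\sqrt Kb_W^{L'}S$.

## C Proof for Theorem 4.3

In both examples the distribution is uniform on $2M$ datasets, each with $n\ge23$ points and one outlier. The loss is $|y_2-\hat y_2|$, where the second class denotes outliers.

Say that $f$ *memorizes* the sample if its first logit exceeds its second by at least $3$ at every point of a sampled dataset, and the two logits agree on all other datasets. At least half of the datasets are unsampled, so such an $f$ has
$$\hat{\mathcal L}(f)\le\frac1{23}+\frac1{1+e^3}<0.1,\qquad\mathcal L(f)\ge\frac14 .$$
It remains to memorize every sample while keeping the last two terms of (1) small. Each kernel matrix is positive semidefinite with trace $n$, so $b_A\le n$ and $c_X\le\sqrt{Mn}$ for every sample.

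### C.1 The Sigmoid Example

**Datasets.** Take $n=23$, $d=1$ and $L=L'=2$. On the real line, fix eleven points below $0$ and eleven above $1$, and place the outlier at $x\in[0,1]$. The mean distance, and hence the bandwidth, does not depend on $x$.

Call the entries of $A\mathbf 1$ the degrees. Each degree extends to a nonconstant analytic function of $x\in\mathbb R$, so it takes any given value finitely often on $[0,1]$. We can therefore choose $2M$ values of $x$, one at a time, so that no two datasets share a degree.

**Model.** Let $\phi$ be the sigmoid. For distinct $t>0$, the functions $w\mapsto\phi(wt)$ are linearly independent, since they behave like $e^{wt}$ as $w\to-\infty$. Hence there are fixed numbers $w_k$ such that $g(t)=\sum_kc_k\phi(w_kt)$ can take any prescribed values at the degrees. Prescribe $2$ on the sampled datasets and $0$ on the others.

Set the GT weights to zero. Give the GIN the matrices $W_1=0$, $W_2=2$, the row $W_3=(w_k)$ and the trainable column $W_4=(c_k)$. Its first layer outputs $\mathbf 1$, so its second outputs $g$ of the degrees. Give the classifier $W_5=(1,-1)$, with a zero row for the GT, and $W_6=6I$. The difference of the logits is $6\tanh(g/2)$, so the model memorizes.

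**Norms.** For $i=6,5,\dots,2$, replace each unit that feeds $W_i$ by $N_i$ copies, and divide the outgoing weights by $N_i$. This preserves the function and divides $\|W_i\|_{2,1}$ by $\sqrt{N_i}$. Its only other effect on the norms is to repeat each column of $W_{i-1}$ exactly $N_i$ times. The process ends at $W_1$, which stays zero.

Thus all $(2,1)$-norms, and so all spectral norms, can be made at most any $b>0$, with $\bar d$ polynomial in $1/b$. There are finitely many samples, so one choice of the $N_i$ serves them all.

Take $b_W=b_W'=\eta=b$. For fixed $M$, the middle term of (1) is $8/M+O\big(b^6\sqrt{\ln(1/b)}\big)$ as $b\to0$. Choose $M$ large and then $b$ small. ∎

### C.2 The ReLU Example

Take $n=24$, $d=12$ and $L'=3$. Let $\bar x$ denote the mean row of the feature matrix. The following lemma is proved in Appendix C.3.

**Lemma C.1.** *There is $\tau>0$ such that every vector in $[0,\tau]^{11}$ equals $(|\bar x_2|,\dots,|\bar x_{12}|)$ for some dataset of 24 points.*

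**Datasets.** For even $q$, let $\Omega=\{0,\dots,q-1\}^{10}$, $N=q^{10}$ and $M=N/2$. For each $a\in\Omega$, take a dataset that realizes $\tau(1,a/q)$, and label any one point as its outlier. Constants in $O(\cdot)$ below do not depend on $q$.

Put $\psi(j)=\cos(2\pi j/q)+\sin(2\pi j/q)$. The Hartley vectors
$$h_a=N^{-1/2}\big(\psi(\langle\omega,a\rangle)\big)_{\omega\in\Omega}$$
are orthonormal. Each has a nonnegative entry sum, and $\|h_a\|_1\ge1/\|h_a\|_\infty\ge\sqrt{N/2}$. So the positive entries of $h_a$ sum to more than $\sqrt N/3$.

For integers $0\le j\le10q^2$, we have $\psi(j)=\sum_{k=-1}^{10q^2}c_k(j-k)_+$ with $|c_k|\le4\sqrt2$. Here $c_k$ is the second difference at $k$ of $\psi$, with its values at negative integers replaced by zero.

**Model.** Consider the following six matrices, with a ReLU after $W_1$, $W_2$, $W_4$ and $W_5$.

1. $W_1$ maps $\bar x$ to $(\bar x,-\bar x)$. After the ReLU, a fixed linear map of norm $O(q)$ recovers $(1,a)$.
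2. $W_2$ outputs $N^{-1/2}(\langle\omega,a\rangle-k)$ for all $\omega$ and $k$. It has $O(Nq^2)$ columns of norm $O(q^2/\sqrt N)$, so $\|W_2\|_2=O(q^3)$.
3. $W_3$ combines the units of each $\omega$ with weights $c_k$ and outputs $h_a$. It is block diagonal, so $\|W_3\|_2=O(q)$.
4. $W_4$, the trainable matrix, is the orthogonal projection onto the span of the sampled $h_a$. Its norm is $1$.
5. $W_5$ is the column $9N^{-1/2}\mathbf 1$, of norm $9$.
6. $W_6=(1,0)$.

The resulting map from $\bar x$ to the logits memorizes. The product $\Pi=\prod_i\|W_i\|_2=O(q^4)$ does not depend on the sample.

Use $W_1,W_2,W_3$ as the MLP of the GT and $W_4,W_5,W_6$ as the classifier. Set the GIN weights, and the classifier rows that read the GIN, to zero. Give every head $W_Q=W_K=0$ and $W_V=bI$, where $b=(\Pi/\sqrt H)^{1/7}$. Each head is $b$-Lipschitz and outputs $b\bar x$ in every row.

Replace $W_1$ by $H$ stacked copies of $W_1/\sqrt H$, which keeps its spectral norm. Then rescale all six matrices to spectral norm $b$. By homogeneity the logits are multiplied by $\sqrt Hb^7/\Pi=1$, so the model still memorizes.

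**Norms.** Take $b_W=\eta=b$ and $b_W'=wb$. Here $w$ is the largest number of columns of a weight matrix, which does not depend on $H$. Fix $q$ and let $H\to\infty$. Eventually $\bar d=12H$, and $s^{(0)}\to\sqrt{24}$. Moreover,
$$b^3C_{\rm GIN}=3^{3/2}b^6b_Ac_Xw\sqrt{\ln(2\bar d^2)}\to0,\qquad b^3C_{\rm GT}=12\,c_X\Pi\,s^{(0)}\sqrt{\ln288}.$$
In the second form of $C_{\rm GT}$, the factor $s^{(0)}$ is absent. For large $H$, the middle term of (1) is therefore $O(q^4\ln M/\sqrt M)=O(q^{-1}\ln q)$. Choose $q$ large and then $H$ large. ∎

### C.3 Proof for Lemma C.1

Start from the 24 linearly independent points $e_i\pm\frac12e_{12+i}$, $i\le12$, and let $\sigma$ be their bandwidth. The kernel equals some $c'$ within each pair and some $c\in(0,c')$ between pairs.

For a symmetric $12\times12$ matrix $G$, let $E$ be the diagonal matrix with entries $2-G_{ii}$, and put
$$A(G)=\frac12\begin{pmatrix}G+E&G-E\\G-E&G+E\end{pmatrix}.$$
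This matrix has unit diagonal. It acts as $G$ on vectors $(u,u)$ and as $E$ on vectors $(u,-u)$.

The starting kernel matrix is $A(G_0)$, where $G_0=\alpha I+2c\mathbf 1\mathbf 1^\top$ and $\alpha=1+c'-2c$. There $E=(1-c')I$, and $\alpha>1-c'>0$. So for $G$ near $G_0$, the top twelve eigenvalues of $A(G)$ are those of $G$.

For $G$ near $G_0$, the matrix $A(G)$ is also the kernel matrix at bandwidth $\sigma$ of some points $p_1,\dots,p_{24}$. Indeed, its entries prescribe the distances, and the Gram matrix of the vectors $p_i-p_1$ computed from them remains positive definite.

The mean distance $\rho(G)$ of these points is continuous in $G$. It decreases strictly along $G_\theta=G_0+\theta\mathbf 1\mathbf 1^\top/12$, because all off-diagonal kernel entries increase. Fix a small $\theta_0\in(0,24c)$, so that
$$\rho(G_{-\theta_0})>\rho(G_0)>\rho(G_{\theta_0}).$$

Choose $\lambda_2>\dots>\lambda_{12}$ near $\alpha$, and let $x_2,\dots,x_{12}\ge0$ be small targets. Choose an orthonormal basis $u_1,\dots,u_{12}$ with $\langle u_1,\mathbf 1\rangle>0$ and $\langle u_j,\mathbf 1\rangle=24x_j/\sqrt{2\lambda_j}$ for $j\ge2$. This is possible because the orthogonal group acts transitively on spheres. Put
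$$G'_\theta=(\alpha+24c+\theta)\,u_1u_1^\top+\sum_{j\ge2}\lambda_ju_ju_j^\top .$$

As $x_j\to0$ and $\lambda_j\to\alpha$, we have $G'_\theta\to G_\theta$ uniformly in $|\theta|\le\theta_0$. So for all sufficiently small targets, the intermediate value theorem gives $\theta$ with $\rho(G'_\theta)=\rho(G_0)$.

For the corresponding points, UniOD's bandwidth is exactly $\sigma$, and the top twelve eigenvalues are simple. For $j\ge2$, the $j$-th feature column is thus $\pm\sqrt{\lambda_j/2}\,(u_j,u_j)$, whose mean is $\pm x_j$. ∎
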